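\documentclass[10pt]{amsart}
\usepackage{amsmath,mathrsfs,amssymb}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\M}{\mathscr{M}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}

\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}

\title{The free law of cosines: a convolution for principal angles and application to optical fiber MIMO channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Principal angles; Freeness with amalgamation; $S$-transform; L\'evy--Khintchine formula; Hermitian Jacobi process; MIMO channels; Shannon capacity.}

\begin{document}

\begin{abstract}
Let $P,Q,R$ be projections with arbitrary traces in $(0,1)$, such that $P$ and $R$ are free with amalgamation over the algebra generated by $Q$. This is the large-size limit of three subspaces, the last of which is rotated uniformly about the middle one. To each pair of projections with non-zero covariance we attach a series $S$ in one variable which encodes its principal angles, and we prove that $S_{P,R}=S_{P,Q}S_{Q,R}$, together with an analytic subordination theorem. For equal traces, this linearizes the large-rank convolution of complex Grassmannians. We determine all its infinitely divisible laws and all limits of its infinitesimal arrays; the Gaussian laws are the large-size limits of the Hermitian Jacobi process. As an application, we compute at every signal-to-noise ratio the large-size capacity, for a white input, of a fiber made of many weakly coupled segments. Among these fibers, the Hermitian Jacobi channel is the best one for a given mean received power. Moreover, for ranks $m\leq\min(p,d-p)$ proportional to the dimension $d$, the limiting spectral measure of the Hermitian Jacobi process lives on one interval, whose edges are critical values of an elementary function.
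\end{abstract}

\maketitle

\tableofcontents

\section{Motivations}
The Hermitian Jacobi process, constructed by Doumerc \cite{Dou}, records the principal angles between a fixed subspace of $\C^d$ and a second subspace carried by a unitary Brownian motion. Its equilibrium is the Jacobi unitary ensemble, which Dar, Feder and Shtaif \cite{DFS} took as a model of a multi-input multi-output (MIMO) optical fiber whose modes are completely mixed. Demni, Hamdi and Souissi \cite{DHS}, improving on \cite{DD}, computed the moments of the process and suggested it as a time-dependent model of the fiber. They ended with two problems: to describe the large-size limit for general ranks, and to compute the capacity when the power is not small. The limit in question is the free Jacobi process \cite{Dem}. It is well understood when both ranks equal $d/2$ (\cite{DHH}, \cite{CK}, \cite{IU}). For other ranks, one has a description through a Loewner flow (\cite{DHm}, \cite{Ham1}, \cite{Ham2}) and formulas for the moments (\cite{DH}).

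Behind both problems lies a question in which no Brownian motion appears. A fiber is a succession of segments. Each of them mixes the modes in use and tilts the subspace they span by certain angles, and one wants the total tilt. In other words, given the angles between $V_1$ and $V_2$ and those between $V_2$ and $V_3$, what are the angles between $V_1$ and $V_3$ when $V_3$ is rotated at random about $V_2$? The analogous questions for large Hermitian, positive or unitary matrices are answered by Voiculescu's $R$- and $S$-transforms (\cite{Voi1}, \cite{BV}), and the one for sums of rectangular matrices by the transform of Benaych-Georges \cite{BG}. For subspaces we know of no such answer, except for ranks $d/2$, where the problem reduces to a product of unitary matrices.

In this paper, we answer the question for all ranks proportional to $d$. We attach to a pair of projections with non-zero covariance an explicit series $S$ in one variable, and show that it is multiplicative along a chain (Theorem \ref{main}). We call this the free law of cosines. The proof of this identity is algebraic, so it also gives the limiting singular values of products of bounded, randomly rotated matrices in $U(p,q)$. For equal ranks we obtain a commutative convolution, for which we prove a L\'evy--Khintchine formula and a necessary and sufficient condition for the convergence of infinitesimal arrays (Theorem \ref{LK}). The free Jacobi process is the Gaussian semigroup of this convolution, and its transform is simply $e^{t(1+2y)}$.

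We then return to the two problems of \cite{DHS}. We give a closed formula, valid at any power, for the large-size capacity with white input of every weakly coupled fiber, and prove that the Hermitian Jacobi channel is extremal in this class (Theorem \ref{capacity}). Under the conditions on the ranks assumed in \cite{DHS}, we also determine the support of the limiting spectral measure of the process and, for equal ranks, the time at which it reaches zero (Theorem \ref{support}).

Let us indicate what we borrow. The operator-valued theory (\cite{Aag}, \cite{Dyk}, \cite{BSTV}) applies to our problem and yields a transform of two variables. Our first step rederives the corresponding equations by Haagerup's factorization method \cite{Haa}, as adapted in \cite{Aag}. What is new is that one variable can be eliminated. The function $h$ that we use for this is, up to a change of variable and an affine map, the square of a function which Hamdi showed to be constant along his Loewner flow (\cite{Ham1}, \cite{Ham2}). The Brownian case of our subordination relation is therefore his. Section 4 follows the pattern of \cite{BV}. Among recent related works, \cite{WW} studies products in $U(n,n)$ at finite size, \cite{ADG} studies a non-compact free Jacobi process, and \cite{MMPW} defines a convolution of polynomials of fixed degree from the Jacobi differential operator.

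Section 2 collects the needed facts on projections and describes the matrix model. The main result is stated and proved in Section 3, and infinite divisibility is treated in Section 4. The last section contains the applications.

\section{A review of projections and of the Hermitian Jacobi process}
Let $\mathscr A$ be a unital complex algebra with a trace $\tau$ such that $\tau(1)=1$. All idempotents below have traces in $(0,1)$. For two idempotents $P,Q$ with traces $a,b$, set
\begin{equation*}
\psi_{P,Q}(z):=\sum_{n\geq1}\tau[(PQ)^n]z^n,\qquad \cov(P,Q):=\tau(PQ)-ab,\qquad \beta:=b(1-b).
\end{equation*}
The joint moments of $P$ and $Q$ are determined by $a$, $b$ and $\psi_{P,Q}=\psi_{Q,P}$.

We reserve the word \emph{projection} for a self-adjoint idempotent in a tracial von Neumann algebra. In that case, let $\mu_{P,Q}$ be the spectral measure of $PQP$ in $P\mathscr AP$, with total mass $a$. It is the distribution of the squared cosines of the principal angles, and
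\begin{equation*}
\psi_{P,Q}(z)+a=\int_{[0,1]}\frac{\mu_{P,Q}(d\lambda)}{1-z\lambda},\qquad z\in\D:=\C\setminus[1,\infty).
\end{equation*}
Write $Q^\perp:=1-Q$. The structure theorem for two projections (\cite{Hal}) gives
\begin{equation}\label{Halmos}
\mu_{P,Q}((0,1])\leq b,\qquad \mu_{P,Q}([0,1))\leq 1-b,\qquad \tau[(P^\perp Q^\perp)^n]=\tau[(PQ)^n]+1-a-b.
\end{equation}
Conversely, every measure of mass $a$ on $[0,1]$ obeying the two inequalities comes from a pair of projections, and every pair is a limit in moments of pairs of matrices.

Put $e_1:=Q$, $e_2:=Q^\perp$ and $b_i:=\tau(e_i)$. The algebra $\B:=\C e_1+\C e_2$ carries the conditional expectation
\begin{equation*}
E(x):=\frac{\tau(e_1x)}{b_1}e_1+\frac{\tau(e_2x)}{b_2}e_2.
\end{equation*}
Following the terminology of \cite{Voi2}, we call $(P,Q,R)$ a \emph{free Markov triple} if the unital algebras generated by $\{P,Q\}$ and by $\{Q,R\}$ are free over $\B$. This means that $E(x_1\cdots x_n)=0$ whenever the $x_j$ come alternately from the two algebras and $E(x_j)=0$. The two pairs then determine all joint moments of the triple. By the amalgamated free product construction, any two pairs of projections with the same middle trace can be glued into such a triple.

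We now describe the matrix model. Take $\tau=\tr/d$, let $Q$ project on the first $p$ coordinates of $\C^d$, with $p/d\to b\in(0,1)$, and let $P$ be a deterministic projection. A \emph{link} is a product $T=T_1\cdots T_n$ of independent random unitary matrices, called segments, whose laws are invariant under conjugation by $U(p)\times U(d-p)$. Set
\begin{equation*}
Q_0:=Q,\qquad Q_j:=(T_1\cdots T_j)Q(T_1\cdots T_j)^*,\qquad J:=PTQT^*P=PQ_nP.
\end{equation*}
We shall use the following case of \cite[Theorem 1.6]{BG}. Let $W$ be Haar distributed on $U(p)\times U(d-p)$. Consider uniformly bounded deterministic matrices whose four blocks are rectangular diagonal matrices and whose joint $*$-moments with $Q$ converge. Then $W$ is asymptotically free over $\B$ from these matrices, in probability.

\begin{pro}\label{model}
Fix $n$. Assume that, as $d\to\infty$, the joint moments of $(P,Q)$ and of each pair $(Q,T_jQT_j^*)$ converge in probability to constants. Then for $0\leq j<n$, the triple $(P,Q_j,Q_{j+1})$ converges in moments, in probability, to a free Markov triple.
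\end{pro}
\begin{proof}
By induction, we may assume that $(P,Q_j)$ converges. Conjugate by $T_1\cdots T_j$, then apply the cosine-sine decomposition to each of the two pairs. By the invariance of $T_{j+1}$, the moments of the triple have the same law as those of $(P_0,Q,WR_0W^*)$, where $P_0,R_0$ have diagonal blocks and are independent of $W$. Condition on $(P_0,R_0)$ and pass to a subsequence along which their joint moments converge. Since $W$ is centered in the limit, an alternating centered word in the algebras of $\{P_0,Q\}$ and $\{Q,WR_0W^*\}$ is an alternating centered word in those of $\{P_0,Q,R_0\}$ and $\{Q,W,W^*\}$. The limit is thus a free Markov triple, and so it does not depend on the subsequence.
\end{proof}

The Hermitian Jacobi process is $J_t=PY_tQY_t^*P$, where $P$ projects on the first $m\leq p$ coordinates and $Y$ is the Brownian motion on $U(d)$ with $\E Y_t=e^{-dt/2}\,\mathrm{Id}$. Cutting $Y_t$ into increments exhibits it as a link. As $d\to\infty$, the process $(Y_{t/d})$ converges to the free unitary Brownian motion $(u_t)$, which is free from $\{P,Q\}$ and satisfies $\tau(u_t)=e^{-t/2}$ and $\tau(u_t^2)=(1-t)e^{-t}$ (\cite{Bia}).

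\section{Main result: The law of cosines}
Let $P,Q$ be idempotents with traces $a,b$ and write $\psi=\psi_{P,Q}$. Define the series $h=h_{P,Q}$ and $y=y_{P,Q}$ by
\begin{equation*}
h:=\psi(1+\psi)-z(\psi+a)(\psi+b),\qquad y(1+y)=h,\qquad y(0)=0.
\end{equation*}
Both are symmetric in $P$ and $Q$, and
\begin{equation}\label{curve}
(\psi-y)(\psi+y+1)=z(\psi+a)(\psi+b).
\end{equation}
Since $y'(0)=\cov(P,Q)$, we may take $y$ as a new variable when the covariance is not zero. In that case, we define the power series $S=S_{P,Q}$ by
\begin{equation}\label{defS}
\frac{\psi-y}{\psi+y+1}=\xi_b(y)\,S(y),\qquad\text{where}\quad \xi_b(y):=\frac{y(y+b)}{(y+1)(y+1-b)}.
\end{equation}
One has $S(0)=a(1-b)/\cov(P,Q)$. Solving \eqref{defS} for $\psi$ and then \eqref{curve} for $z$ gives
\begin{equation}\label{inversion}
\psi(z)=\Psi(y(z)),\qquad \frac1z=X(y(z)),
\end{equation}
with
\begin{equation*}
\Psi(y):=\frac{y+(1+y)\xi_bS}{1-\xi_bS},\qquad
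X(y):=\frac{1+y+yS}{(1+2y)^2S}\left[\left(1+\frac{a(1-b)}{y(1+y)}\right)(1+y+yS)+(b-a)(S-1)\right].
\end{equation*}
Hence $a$, $b$ and $S$ determine the moments of the pair, and do so continuously:
\begin{equation}\label{moments}
\tau[(PQ)^n]=\frac1n\,\underset{y=0}{\mathrm{Res}}\ \Psi'(y)X(y)^n.
\end{equation}

There are two basic examples. If $PQ=P$, then $\psi=az/(1-z)$ and $h=(1-b)\psi$, whence $S=1$. At the other extreme, $P$ and $Q$ are free if and only if $h=0$. Indeed, this equation determines $\psi$, and it is the one given by Voiculescu's $S$-transform for a product of free idempotents.

\begin{teo}\label{main}
Let $(P,Q,R)$ be a free Markov triple of idempotents with traces $a,b,c\in(0,1)$.
\begin{enumerate}
\item One has $\cov(P,R)=\cov(P,Q)\cov(Q,R)/\beta$. If this number is not zero, then
\begin{equation*}
S_{P,R}=S_{P,Q}\,S_{Q,R}.
\end{equation*}
\item There are power series $z_P,z_R$ without constant term such that
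\begin{equation*}
y_{P,R}=y_{P,Q}\circ z_P=y_{Q,R}\circ z_R.
\end{equation*}
If $P,Q,R$ are projections, then $z_P$ and $z_R$ are analytic self-maps of $\D$, and these identities hold on $\D$.
\item If $\cov(P,Q)=\cov(Q,R)=0$, then $P$ and $R$ are free.
\end{enumerate}
\end{teo}

The proof takes three steps. We first express $\psi_{P,R}$ through two $\B$-valued series, then eliminate these series, and finally continue everything to $\D$.

\subsection{The amalgamated equations}
For $\omega=\omega_1e_1+\omega_2e_2$, define power series in $(\omega_1,\omega_2)$ by
\begin{equation*}
I_i(\omega):=\tau\left[e_iP(1-\omega P)^{-1}\right],\qquad k_i(\omega):=\frac{I_i(\omega)}{b_i+\omega_iI_i(\omega)},\qquad k:=k_1e_1+k_2e_2.
\end{equation*}
In this and the next two subsections, a prime denotes the same object with $R$ in place of $P$. The system
\begin{equation}\label{system}
\omega=zk'(\omega'),\qquad \omega'=zk(\omega)
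\end{equation}
has a unique solution in $z\B[[z]]$, obtained by iteration. From now on $I_i,k$ are evaluated at $\omega$, and $I_i',k'$ at $\omega'$. Put $f_i:=\omega_iI_i$ and $N_i:=b_i+f_i$. The ratio $b_i/N_i=1-\omega_ik_i=1-zk_ik_i'$ is symmetric in $P$ and $R$. Therefore
\begin{equation}\label{basic}
f_i=\omega_iI_i=\omega_i'I_i',\qquad N_i\omega_i=zI_i',\qquad N_i\omega_i'=zI_i,\qquad N_if_i=zI_iI_i'.
\end{equation}

\begin{lem}\label{amalg}
We have $\psi_{P,R}=f_1+f_2$.
\end{lem}
\begin{proof}
Let $g:=(1-zkk')^{-1}=\sum_i(N_i/b_i)e_i$. By the trace property, $E[(1-P\omega)^{-1}]=E[(1-\omega'R)^{-1}]=g$. The elements
\begin{equation*}
\mathring P:=(1-P\omega)^{-1}(P-k),\qquad \mathring R:=(R-k')(1-\omega'R)^{-1}
\end{equation*}
are centered, since $\tau(e_i\mathring P)=I_i-N_ik_i=0$, and likewise for $\mathring R$. As $\B$ is commutative, \eqref{system} gives
\begin{align*}
(1-P\omega)(g-z\mathring Pg\mathring R)(1-\omega'R)&=(1-P\omega)g(1-\omega'R)-z(P-k)g(R-k')\\
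&=g(1-zkk')-zPg(1-zkk')R=1-zPR.
\end{align*}
Consequently,
\begin{equation*}
(1-zPR)^{-1}=\sum_{n\geq0}z^n(1-\omega'R)^{-1}(g^{-1}\mathring Pg\mathring R)^ng^{-1}(1-P\omega)^{-1}.
\end{equation*}
Write each of the two outer factors as $g$ plus a centered element. By freeness, the term $n=0$ has expectation $g$ and all the others have expectation zero. Thus $1+\psi_{P,R}=\tau(g)=1+f_1+f_2$.
\end{proof}

\subsection{Reduction to one variable}
In this subsection $\psi,h,y$ refer to the pair $(P,R)$. Define
\begin{equation*}
z_P:=\frac{\omega_1-\omega_2}{1-\omega_2},\qquad z_R:=\frac{\omega_1'-\omega_2'}{1-\omega_2'},\qquad \psi_P:=\psi_{P,Q}\circ z_P,\qquad \psi_R:=\psi_{Q,R}\circ z_R.
\end{equation*}
The next proposition is the heart of the proof.

\begin{pro}\label{reduction}
We have $y=y_{P,Q}\circ z_P=y_{Q,R}\circ z_R$, and
\begin{equation}\label{cosine}
\frac{\psi_P-y}{\psi_P+y+1}\cdot\frac{\psi_R-y}{\psi_R+y+1}=\xi_b(y)\,\frac{\psi-y}{\psi+y+1}.
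\end{equation}
\end{pro}
\begin{proof}
We compute $I_1+I_2=\tau[P(1-\omega P)^{-1}]$ in two ways. Separating the first term of the geometric series, it equals $a+f_1+f_2=\psi+a$. Using instead $P\omega P=\omega_2P+(\omega_1-\omega_2)PQP$, it equals $(\psi_P+a)/(1-\omega_2)$. Set
\begin{equation*}
A_i:=\omega_i(\psi+a),\qquad A_i':=\omega_i'(\psi+c),\qquad Z:=z(\psi+a)(\psi+c)=z(I_1+I_2)(I_1'+I_2').
\end{equation*}
Then
\begin{equation}\label{psiP}
\psi_P=\psi-A_2,\qquad z_P(\psi_P+a)=A_1-A_2,
\end{equation}
and similarly for $R$. Since $A_i=\omega_i(I_1+I_2)$ and $A_i'=\omega_i'(I_1'+I_2')$, the relations \eqref{basic} give
\begin{align}
A_1A_2&=A_1f_2+A_2f_1, & N_1A_1+N_2A_2&=Z,\label{first}\\
N_2A_2A_2'&=Zf_2, & N_2(A_2+A_2')&=Z+N_2f_2-N_1f_1.\label{second}
\end{align}
For the last identity, note that both sides equal $z(I_1I_2'+I_2I_1'+2I_2I_2')$. By \eqref{psiP} and \eqref{first},
\begin{align*}
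h_{P,Q}\circ z_P&=(\psi-A_2)(1+\psi-A_2)-(A_1-A_2)(\psi-A_2+b)\\
&=\psi(1+\psi)-A_1(\psi+b_1)-A_2(\psi+b_2)+A_1A_2\\
&=\psi(1+\psi)-N_1A_1-N_2A_2=\psi(1+\psi)-Z=h.
\end{align*}
The same holds for $R$, which proves the first assertion.

Now let $u$ be either of the two roots $y$ and $-1-y$ of $u(1+u)=h$, so that $Z=(\psi-u)(\psi+u+1)$. Using \eqref{second} and $N_1+N_2=1+\psi$, we find
\begin{align*}
N_2(\psi_P-u)(\psi_R-u)&=N_2(\psi-u)^2-(\psi-u)(Z+N_2f_2-N_1f_1)+Zf_2\\
&=(\psi-u)\left[N_2(f_1-u)+N_1f_1+(\psi+u+1)f_2-Z\right]\\
&=(\psi-u)\left[\psi(1+\psi)-Z-b_2u\right]\\
&=(\psi-u)\,u\,(u+b).
\end{align*}
For $u=-1-y$, every factor has a non-zero constant term. Dividing the identity for $u=y$ by the one for $u=-1-y$ yields \eqref{cosine}.
\end{proof}

\subsection{Analytic continuation: end of the proof}
We first show that $y$ is globally defined.

\begin{lem}\label{range}
For any pair of projections with traces $a,b$, the function $y$ is analytic on $\D$, with values in
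\begin{equation*}
\mathcal Y:=\{\Re y>-1/2\}\setminus(-\infty,-\min(b,1-b)].
\end{equation*}
Moreover, none of $\psi+a$, $\psi+b$ and $\psi+y+1$ vanishes on $\D$.
\end{lem}
\begin{proof}
By the definition of $h$ and the last identity in \eqref{Halmos},
\begin{equation}\label{factor}
h+\beta=(\psi+b)\left[(1-z)(\psi+a)+1-a-b\right]=\int\frac{\mu_{Q,P}(d\lambda)}{1-z\lambda}\int\frac{1-z}{1-z\lambda}\,\mu_{Q^\perp,P^\perp}(d\lambda).
\end{equation}
By symmetry, assume $\Im z\geq0$ and put $\alpha:=-\arg(1-z)\in[0,\pi)$. The first integrand has its argument in $[0,\alpha]$ and the second in $[-\alpha,0]$. Hence neither integral vanishes, and $h+\beta\notin(-\infty,0]$. As $\beta\leq1/4$, the function $y=\sqrt{h+1/4}-1/2$ is analytic with values in $\mathcal Y$. We have seen that $\psi+b\neq0$, and likewise $\psi+a\neq0$. The claim on $\psi+y+1$ follows from \eqref{curve}.
\end{proof}

\begin{lem}\label{global}
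If $P,Q,R$ are projections, the iterates $\omega^{(0)}:=0$, $\omega^{(n+1)}:=zk'(zk(\omega^{(n)}))$ converge locally uniformly on $\D$ to an analytic continuation of $\omega$, and $z_P$ maps $\D$ into $\D$. The same holds for $\omega'$ and $z_R$.
\end{lem}
\begin{proof}
Fix $|\theta|<\pi/2$. For $\delta>0$, consider the half-plane and the set
\begin{equation*}
O_\theta:=\{w:\Re[e^{i\theta}(1-w)]>0\},\qquad K_\theta(\delta):=\{0\}\cup\{w\neq0:\Re(e^{i\theta}/w)\geq\delta\}.
\end{equation*}
The latter is the closed disc with diameter $[0,e^{i\theta}/\delta]$. We claim that $k_1$ and $k_2$ are analytic on $O_\theta^2$, with values in $K_\theta:=K_\theta(\cos\theta)$. Indeed,
\begin{equation*}
I_1(\omega)=\int\frac{\lambda\,\mu_{P,Q}(d\lambda)}{\lambda(1-\omega_1)+(1-\lambda)(1-\omega_2)}.
\end{equation*}
For $\omega\in O_\theta^2$, the integrand lies in $K_\theta(\delta)$ with $\delta:=\Re[e^{i\theta}(1-\omega_1)]$, and it vanishes at $\lambda=0$. By convexity and \eqref{Halmos}, $I_1/b\in K_\theta(\delta)$. Hence either $I_1=k_1=0$, or $1/k_1=\omega_1+b/I_1$ satisfies $\Re(e^{i\theta}/k_1)\geq\cos\theta$. This proves the claim for $k_1$. The same argument applies to $k_2$, $k_1'$ and $k_2'$.

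The set $\D_\theta:=\{z:zK_\theta\subset O_\theta\}$ is open. It contains the ray $-e^{-2i\theta}[0,\infty)$, because $\Re(e^{-i\theta}w)\geq0$ on $K_\theta$. Also, $\D_0$ contains the open unit disc. These sets therefore cover $\D$. By the claim, each $\omega^{(n)}$ is analytic on $\D$, and its components lie in $zK_\theta$ for $z\in\D_\theta$. The sequence is thus locally bounded. Each Taylor coefficient at $0$ is eventually equal to that of $\omega$, so the sequence converges by Montel's theorem. The components of the limit lie in $O_\theta$ for $z\in\D_\theta$, whence $1-z_P=(1-\omega_1)/(1-\omega_2)\notin(-\infty,0]$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
Part (2) follows from Proposition \ref{reduction} and the last two lemmas. By \eqref{system}, the coefficient of $z$ in $z_P$ is
\begin{equation*}
\frac{\tau(QR)}{b}-\frac{\tau(Q^\perp R)}{1-b}=\frac{\cov(Q,R)}{\beta}.
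\end{equation*}
Together with (2), this gives the formula for the covariance. If the latter is not zero, then \eqref{cosine} reads $\xi_bS_{P,Q}\cdot\xi_cS_{Q,R}=\xi_b\cdot\xi_cS_{P,R}$, which proves (1).

For (3), suppose that $y=y_{P,R}$ is not the zero series, and let $\ord$ be the order of vanishing at $z=0$. By \eqref{curve}, the series $\psi-y$, $\psi_P-y$ and $\psi_R-y$ have orders $1$, $\ord z_P$ and $\ord z_R$. So \eqref{cosine} gives $\ord z_P+\ord z_R=1+\ord y$. But when both covariances vanish, (2) implies $\ord y\geq2\max(\ord z_P,\ord z_R)$. This contradiction shows that $h_{P,R}=0$.
\end{proof}

\subsection{First consequences}
Let $\M_b$ be the weakly compact set of measures $\mu$ on $[0,1]$ with mass $b$ and $\mu([0,1))\leq1-b$. For a free Markov triple of projections of trace $b$, set
\begin{equation*}
\mu_{P,Q}\circledast\mu_{Q,R}:=\mu_{P,R}.
\end{equation*}
We write $S_\mu$ for the transform of a pair with law $\mu$, and $\mu^\infty$ for the law of a free pair, known as the Wachter law.

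\begin{cor}
The operation $\circledast$ on $\M_b$ is weakly continuous, associative and commutative. Its unit is $b\delta_1$, and $\mu\circledast\mu^\infty=\mu^\infty$ for every $\mu$.
\end{cor}
\begin{proof}
By \eqref{system} and Lemma \ref{amalg}, the moments of $\mu\circledast\nu$ are polynomials in those of $\mu$ and $\nu$. This gives continuity. Laws with non-zero covariance are dense, so associativity, commutativity and the unit follow from Theorem \ref{main}(1). The last assertion follows from Theorem \ref{main}(2).
\end{proof}

Since self-adjointness was not used in Theorem \ref{main}(1), the non-compact Grassmannians are covered as well. For $g\in U(p,q)$ with $p+q=d$, let $g_{11}$ be the upper left $p\times p$ block and put $\psi_g(z):=d^{-1}\sum_{n\geq1}\tr[(g_{11}g_{11}^*)^n]z^n$.

\begin{cor}
Let $g_1,g_2\in U(p,q)$ be deterministic and uniformly bounded, with $p/d\to b\in(0,1)$, and let $W$ be Haar distributed on $U(p)\times U(q)$. If $\psi_{g_1}$ and $\psi_{g_2}$ converge coefficientwise, then so does $\psi_{g_1Wg_2}$, in probability. The transform \eqref{defS} of its limit, taken with $a=b$, is the product of the transforms of the other two limits.
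\end{cor}
\begin{proof}
Since $(g^{-1})_{11}=g_{11}^*$, we have $\psi_g=\psi_{Q,gQg^{-1}}$. Take $P=g_1^{-1}Qg_1$ and $R=Wg_2Qg_2^{-1}W^*$. The proof of Proposition \ref{model} applies, with the Cartan decomposition of $U(p,q)$ in place of the cosine-sine decomposition. The limiting covariances are at least $\beta$, because $g_{11}g_{11}^*\geq\mathrm{Id}$.
\end{proof}

\begin{rem}
Our transform interpolates between the two classical $S$-transforms. If $a=b=1/2$ and $z=4\zeta/(1+\zeta)^2$, then $y$ is the moment series in $\zeta$ of the unitary $(2P-1)(2Q-1)$, and the left side of \eqref{defS} equals $\zeta$. So $S$ is Voiculescu's transform of this unitary. If instead $\mu=b\nu$ for a fixed probability measure $\nu\neq\delta_0$ on $[0,1]$ and $b\to0$, then $y=\psi+O(b^2)$, and \eqref{curve} shows that $S_\mu(bw)$ tends to Voiculescu's transform of $\nu$ at $w$.
\end{rem}

\section{The L\'evy--Khintchine formula}
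To $\mu\in\M_b$ we attach its \emph{crosstalk measure} $\sigma_\mu$, the image of $\beta^{-1}(1-\lambda)\mu(d\lambda)$ under $\lambda\mapsto s=1-\lambda$. The variable $s$ is the squared sine of a principal angle. The total mass is $|\sigma_\mu|=1-\cov/\beta$, and it vanishes only for the unit. For a finite positive measure $\sigma$ on $[0,1]$, define
\begin{equation*}
\Lambda_\sigma(y):=(1+2y)\int_{[0,1]}\frac{\sigma(ds)}{1+s\,y(1+y)/\beta}.
\end{equation*}
This function is analytic on $\mathcal Y$, and its Taylor coefficients at $0$ determine the moments of $\sigma$. As usual, a law is infinitely divisible if it is an $n$-th power for $\circledast$ for every $n$.

\begin{teo}\label{LK}
Fix $b\in(0,1)$.
\begin{enumerate}
\item For every finite positive measure $\sigma$ on $[0,1]$, there is a unique $\mu^\sigma\in\M_b$ whose transform is $e^{\Lambda_\sigma}$.
\item Let $\mu_{n,j}\in\M_b$, $1\leq j\leq j_n$, satisfy $\max_j|\sigma_{\mu_{n,j}}|\to0$, and put $\sigma_n:=\sum_j\sigma_{\mu_{n,j}}$. Then $\mu_{n,1}\circledast\cdots\circledast\mu_{n,j_n}$ converges weakly to $\mu^\sigma$ if and only if $\sigma_n\to\sigma$ weakly, and to $\mu^\infty$ if and only if $|\sigma_n|\to\infty$. No other limit is possible.
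\item The infinitely divisible elements of $\M_b$ are exactly the laws $\mu^\sigma$ and $\mu^\infty$.
\end{enumerate}
\end{teo}

The proof rests on a uniform expansion near the unit.

\begin{lem}\label{linear}
If $\epsilon:=|\sigma_\mu|$ is small enough, then $S_\mu$ is analytic on $|y|\leq\beta/8$, and $\log S_\mu=\Lambda_{\sigma_\mu}+O(\epsilon^2)$ there, uniformly in $\mu\in\M_b$.
\end{lem}
\begin{proof}
Put $w:=z/(1-z)$ and $\gamma(w):=\int(1+sw)^{-1}\sigma_\mu(ds)$. From $(1-z\lambda)^{-1}=(1+w)/(1+sw)$ and \eqref{factor}, we get
\begin{equation*}
\psi+b=(1+w)(b-\beta w\gamma),\qquad h+\beta=(1-b)(\psi+b)(1-bw\gamma).
\end{equation*}
Setting $w_0:=h/\beta$ and $\psi_0:=bw_0$, it follows that
\begin{equation*}
w_0=w\left[1-(1+w)\gamma(1-\beta w\gamma)\right],\qquad \psi_0+b=(\psi+b)(1-bw\gamma).
\end{equation*}
Moreover $\xi_b(y)=(\psi_0-y)/(\psi_0+y+1)$ and $(\psi_0-y)(\psi_0+y+1)=bw_0(\psi_0+b)$. Hence \eqref{defS} becomes
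\begin{equation*}
S_\mu(y)-1=\frac{(1+2y)(\psi-\psi_0)}{(\psi_0-y)(\psi+y+1)}=(1+2y)\,\gamma(w)\cdot\frac{w}{w_0(1-bw\gamma)}\cdot\frac{\psi_0+y+1}{\psi+y+1}.
\end{equation*}
On $|w|\leq1/2$, both $\gamma$ and its derivative are $O(\epsilon)$. By Rouch\'e's theorem, $w$ is then an analytic function of $w_0$ on $|w_0|\leq1/4$, with $w=w_0(1+O(\epsilon))$. If $|y|\leq\beta/8$, then $|w_0|\leq1/7$. So the last two factors above are $1+O(\epsilon)$, while $\gamma(w)=\gamma(w_0)+O(\epsilon^2)$. Since $(1+2y)\gamma(w_0)=\Lambda_{\sigma_\mu}(y)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LK}]
Consider an array as in (2), and let $S_n$ be the transform of the convolution of its $n$-th row. By Theorem \ref{main} and Lemma \ref{linear},
\begin{equation*}
\log S_n=\Lambda_{\sigma_n}+o(|\sigma_n|)\qquad\text{uniformly on }|y|\leq\beta/8.
\end{equation*}
If $\sigma_n\to\sigma$, then $S_n\to e^{\Lambda_\sigma}$. By \eqref{moments}, the convolutions converge to a law with this transform.

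Every $\sigma$ is reached in this way. Indeed, let $\sigma_n$ be the image of $\sigma$ under $s\mapsto\max(s,n^{-1/2})$. For large $n$, $\sigma_n/n$ is the crosstalk measure of a law in $\M_b$, which has mass at most $\beta|\sigma|n^{-1/2}$ on $[0,1)$ and the rest at $1$. Taking $n$ copies of this law proves (1).

Suppose next that $|\sigma_n|\to\infty$. On $|y|\leq\beta/8$ we have $\Re\Lambda_{\sigma_n}\geq|\sigma_n|/2$, so $|S_n|\to\infty$ uniformly. As $|\psi(z)|\leq|z|/(1-|z|)$, there is a disc about $z=0$ on which $|\psi|$ and $|y|$ are at most $\beta/8$ for every law. On that disc \eqref{defS} holds by analytic continuation, and its left side is bounded. Hence $y_n\to0$ there, and every limit point has $h=0$, that is, equals $\mu^\infty$.

Any subsequence of $(\sigma_n)$ has a further subsequence of one of these two kinds. Since the laws $\mu^\sigma$ and $\mu^\infty$ are pairwise distinct, (2) follows.

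Finally, $\mu^\sigma=(\mu^{\sigma/n})^{\circledast n}$ and $\mu^\infty=(\mu^\infty)^{\circledast n}$. Conversely, let $\mu=\nu_n^{\circledast n}$ for all $n$. The quantity $\kappa(\mu):=1-|\sigma_\mu|$ is multiplicative by Theorem \ref{main}(1), so $\kappa(\mu)=\kappa(\nu_2)^2\geq0$. If it vanishes, then $\mu=\mu^\infty$ by Theorem \ref{main}(3). Otherwise $\kappa(\nu_n)=\kappa(\mu)^{1/n}\to1$ along odd $n$, and (2) applies.
\end{proof}

The Gaussian laws are those with $\sigma=t\delta_0$. By Theorem \ref{LK}(2), they arise exactly when the total crosstalk converges and the part due to angles bounded away from zero tends to zero. They are the laws of the free Jacobi process.

\begin{cor}\label{gauss}
Let $P,Q$ be projections with $\cov(P,Q)\neq0$, and let $(u_t)$ be a free unitary Brownian motion, free from $\{P,Q\}$. Then
\begin{equation*}
S_{P,\,u_tQu_t^*}(y)=S_{P,Q}(y)\,e^{t(1+2y)}.
\end{equation*}
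\end{cor}
\begin{proof}
Put $Q_t:=u_tQu_t^*$. By Proposition \ref{model}, applied to Brownian increments, $(P,Q,Q_t)$ is a free Markov triple and the laws $\nu_t:=\mu_{Q,Q_t}$ form a semigroup for $\circledast$. By freeness $\tau(QQ_t)=b^2+\beta e^{-t}$, so $|\sigma_{\nu_t}|=1-e^{-t}$. Moreover,
\begin{equation*}
\beta\int s\,\sigma_{\nu_t}(ds)=\tau\left(|Q(u_t-1)Q^\perp|^4\right)\leq\tau\left(|u_t-1|^4\right)=6-8e^{-t/2}+2(1-t)e^{-t}=O(t^2).
\end{equation*}
Hence $n\sigma_{\nu_{t/n}}\to t\delta_0$, and $\nu_t=\mu^{t\delta_0}$ by Theorem \ref{LK}. We conclude by Theorem \ref{main}.
\end{proof}

\section{Applications}

\subsection{Optical fiber MIMO channels}
Consider a link with $P\leq Q$ of ranks $m\leq p$, where $m/d\to a>0$ and $p/d\to b<1$. As in \cite{DHS}, we call capacity at signal-to-noise ratio $\rho$ the quantity $\E\log\det(\mathrm{Id}+\rho J)$, which is the ergodic mutual information for a white Gaussian input. For a pair of projections, set
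\begin{equation*}
C_{P,Q}(z):=\int\log(1-z\lambda)\,\mu_{P,Q}(d\lambda),\qquad z\in\D.
\end{equation*}
Under the assumptions of Proposition \ref{model}, the capacity divided by $d$ tends to $C_{P,R}(-\rho)$, where $(P,R)$ is the limit of $(P,Q_n)$.

After letting $d\to\infty$, let the number of segments grow, their laws forming an array as in Theorem \ref{LK}(2) with $\sigma_n\to\sigma$. We call the limit the \emph{weakly coupled fiber} with parameters $(a,b,\sigma)$. Since $S_{P,Q}=1$, its end pair has traces $a\leq b$ and satisfies
\begin{equation*}
S_{P,R}=e^{\Lambda_\sigma},\qquad \tau(PR)=ab+a(1-b)e^{-|\sigma|}.
\end{equation*}
Fixing $|\sigma|$ thus amounts to fixing the mean received power. By Corollary \ref{gauss}, the large-size limit of the Hermitian Jacobi channel $J_{t/d}$ is the case $\sigma=t\delta_0$. At the other end, $\sigma=t\delta_1$ describes segments which lose a few modes completely and transmit the others perfectly.

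Define
\begin{equation*}
F_{a,b}(\psi,y):=\log\frac{1+\psi+y}{1+y}-a\log\frac{a+\psi}{a}-b\log\frac{b+\psi}{b+y}-(1-b)\log\frac{1-b+y}{1-b}.
\end{equation*}
For any pair of projections with traces $a,b$, Lemma \ref{range} shows that
\begin{equation*}
\Delta_{P,Q}:=F_{a,b}(\psi_{P,Q},y_{P,Q})-C_{P,Q}
\end{equation*}
is analytic on $\D$, each logarithm being chosen to vanish at $z=0$.

\begin{teo}\label{capacity}
\begin{enumerate}
\item For every free Markov triple of projections with $\cov(P,R)\neq0$, one has the chain rule
\begin{equation*}
\Delta_{P,R}=\Delta_{P,Q}\circ z_P+\Delta_{Q,R}\circ z_R\qquad\text{on }\D.
\end{equation*}
\item Consider a weakly coupled fiber with $0<a\leq b<1$, and form $X$ and $\Psi$ with $S=e^{\Lambda_\sigma}$. Then \eqref{inversion} holds on all of $\D$, and $y$ is univalent there. For every $\rho>0$, the equation $X(y)=-1/\rho$ has a largest root $y_\rho$ in $(-\min(b,1-b),0)$, and the limiting capacity per mode is
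\begin{equation}\label{cap}
C_{P,R}(-\rho)=F_{a,b}\big(\Psi(y_\rho),y_\rho\big)-\int_0^{y_\rho}u\,\Lambda_\sigma'(u)\,du.
\end{equation}
For the Hermitian Jacobi channel, $S=e^{t(1+2y)}$ and the integral equals $t\,y_\rho^2$.
\item Fix $0<a\leq b<1$ and $\rho,t>0$. Among weakly coupled fibers with $|\sigma|=t$, the capacity \eqref{cap} is maximal only for $\sigma=t\delta_0$, and minimal only for $\sigma=t\delta_1$.
\end{enumerate}
\end{teo}
\begin{proof}
For the moment, regard $\psi$ and $y$ as independent variables, and define $z$ and $S$ by \eqref{curve} and \eqref{defS}. Taking logarithmic differentials gives
\begin{align*}
\psi\,d\log z&=y\,d\log(\xi_bS)-d\log(1+\psi+y)+a\,d\log(a+\psi)+b\,d\log(b+\psi),\\
y\,d\log\xi_b&=d\log(1+y)-b\,d\log(b+y)+(1-b)\,d\log(1-b+y).
\end{align*}
Therefore
\begin{equation}\label{form}
dF_{a,b}=-\psi\,d\log z+y\,d\log S.
\end{equation}
For any pair, $dC=-\psi\,d\log z$. So if the covariance is not zero, then near $z=0$
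\begin{equation}\label{Delta}
\Delta(z)=\int_0^{y(z)}u\,d\log S(u).
\end{equation}
Theorem \ref{main} now gives (1) near $0$, hence on $\D$.

In case (2), $X$ and $\Psi$ are meromorphic and $\Lambda_\sigma$ is analytic on the simply connected domain $\mathcal Y$. By Lemma \ref{range}, the identities \eqref{inversion} and \eqref{Delta} extend to $\D$. In particular $y$ is univalent. It is real on $(-\infty,1)$ and $y'(0)>0$, so it increases there. On $(y(-\rho),0)$, the function $X$ takes only the values $-1/r$ with $0<r<\rho$. Hence $y_\rho=y(-\rho)$, and \eqref{cap} follows.

For (3), let $\sigma_\theta:=(1-\theta)\sigma_0+\theta\sigma_1$. By \eqref{moments}, the law of the end pair is continuous in $\theta$, and so is $y_\rho=y(-\rho)$. Since \eqref{inversion} forces $X'(y_\rho)\neq0$, the implicit function theorem shows that $y_\rho$ is differentiable in $\theta$. We differentiate \eqref{cap}, using \eqref{form} with $z$ fixed, and integrate by parts:
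\begin{equation*}
\frac{d}{d\theta}C_{P,R}(-\rho)=\int_0^{y_\rho}(\Lambda_{\sigma_1}-\Lambda_{\sigma_0})(u)\,du=\int\phi_\theta\,d(\sigma_1-\sigma_0),\qquad
\phi_\theta(s):=-\int_{y_\rho(1+y_\rho)}^0\frac{dx}{1+sx/\beta}.
\end{equation*}
As $-\beta<y_\rho(1+y_\rho)<0$, the function $\phi_\theta$ is strictly decreasing on $[0,1]$. Let $\sigma_1\neq\sigma_0$ have mass $t$. Then the derivative is negative for all $\theta$ if $\sigma_0=t\delta_0$, and positive for all $\theta$ if $\sigma_0=t\delta_1$.
\end{proof}

\subsection{The large $m$-limit}
Let $\mu_t$ be the limit of $d^{-1}\sum_{j=1}^m\delta_{\lambda_j}$, where the $\lambda_j$ are the eigenvalues of $J_{t/d}$. By Corollary \ref{gauss} and Theorem \ref{capacity}(2), this measure is determined by \eqref{inversion} with $S=e^{t(1+2y)}$. The involution $y\mapsto-1-y$ inverts $\xi_bS$, so it preserves $\Psi$ and $X$. These are therefore meromorphic functions of $h=y(1+y)$ on the whole plane. Explicitly, with $v:=\sqrt{h+1/4}$, we have $X(y)=\mathsf X_t(h)$, where
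\begin{equation*}
\mathsf X_t(h):=\left(1+\frac{a(1-b)}{h}\right)G(h)^2+(b-a)\,G(h)\,\frac{\sinh tv}{v},\qquad G(h):=\cosh tv-\frac{\sinh tv}{2v}.
\end{equation*}
The conditions on $a,b$ below are the limits of the conditions $m\leq p$ and $m\leq d-p$ of \cite{DHS}.

\begin{teo}\label{support}
Let $0<a\leq b$, $a+b\leq1$ and $t>0$. The support of $\mu_t$ is the interval $[\mathsf X_t(h_-),\mathsf X_t(h_+)]$, where $h_-$ is the largest negative and $h_+$ the smallest positive critical point of $\mathsf X_t$. If $a=b$, the support contains $0$ if and only if
\begin{equation*}
t\geq t_c:=\frac{1}{1-2b}\log\frac{1-b}{b},
\end{equation*}
where $t_c=2$ for $b=1/2$.
\end{teo}
\begin{proof}
\emph{There is no gap.} Suppose that $x_0$ lies outside the support and that $M:=\mu_t((x_0,1])\in(0,a)$. For $\Im z>0$, we have $\Im\psi>0$. We also have $\Im y>0$, because $y$ is univalent and increases on $(-\infty,1)$. So the identity $C=F_{a,b}(\psi,y)-ty^2$ gives
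\begin{equation*}
\Im C=\Theta-a\arg(a+\psi)-b\arg(b+\psi)+b\left[\arg(b+y)+\arg(1-b+y)\right],
\end{equation*}
where all arguments lie in $(0,\pi)$ and
\begin{equation*}
\Theta:=\arg(1+\psi+y)-\arg(1+y)-\arg(1-b+y)-t\,\Im(y^2).
\end{equation*}
Let $z\to1/x_0$. Then $\Im C\to-\pi M$, while $\psi$ and $h$ have real limits. Moving $x_0$ slightly, we may assume that $\psi\notin\{-a,-b\}$ and $h\notin\{0,-\beta,-1/4\}$ in the limit, and then $1+\psi+y\neq0$ by \eqref{curve}. There are two cases.
\begin{itemize}
\item The limit of $y$ is real and exceeds $-1/2$. Then $\Theta\in\pi\mathbb Z$. The bracket equals $0$ or $\pi$, since $b+y$ and $1-b+y$ have a positive sum.
\item The limit is $y=-1/2+i\eta$ with $\eta>0$, so that $\bar y=-1-y$. Then the bracket equals $\pi$, and $\Theta$ is an argument of
\begin{equation*}
\Omega:=\frac{(1+\psi+y)\,e^{t(y+1/2)}}{(1+y)(1-b+y)}.
\end{equation*}
Equation \eqref{defS} says exactly that $\overline\Omega=\Omega$. Again $\Theta\in\pi\mathbb Z$.
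\end{itemize}
Since $b+\psi<0$ implies $a+\psi<0$, we conclude that $M$ is congruent modulo $1$ to one of $0$, $a$, $a+b$, $1-b$ and $1+a-b$. The last four numbers lie in $[a,1]$, which contradicts $0<M<a$. The support is thus an interval $[\lambda_-,\lambda_+]$.

\emph{The edges.} Let $\mathcal G(x):=\int(x-\lambda)^{-1}\mu_t(d\lambda)$. At $z=1/x$ we have $\psi=x\mathcal G-a$ and $h=\psi(1+\psi)-\mathcal G\cdot(\psi+b)$. So $H(x):=h(1/x)$ is analytic off the support, and $\mathsf X_t(H(x))=x$ there. For $h=-1/4-\eta^2$ we have $G=\cos t\eta-\sin(t\eta)/(2\eta)$, so $\mathsf X_t$ has infinitely many negative zeros. In particular it is not the inverse of a rational function, whence $\lambda_-<\lambda_+$.

The function $H$ is injective, real on the real axis off the support, and asymptotic to a positive multiple of $1/x$ at infinity. It therefore maps $(\lambda_+,\infty)$ onto an interval $(0,h_+)$, and $(-\infty,\lambda_-)$ onto an interval $(h_-,0)$. The derivative $\mathsf X_t'$ does not vanish on these intervals. The point $h_+$ is finite because $\mathsf X_t(h)\to\infty$ as $h\to+\infty$. The point $h_-$ is finite because $\mathsf X_t$ has at most one zero in $(h_-,0)$. By continuity, $\mathsf X_t(h_\pm)=\lambda_\pm$.

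If $\mathsf X_t'(h_\pm)$ were not zero, the local inverse of $\mathsf X_t$ would continue $H$ analytically to a neighborhood of $\lambda_\pm$. As $\psi$ is a meromorphic function of $h$, $\mathcal G$ would be meromorphic there. Then $\lambda_\pm$ would be isolated in the support, which is impossible. Hence $h_\pm$ are the critical points described in the statement.

\emph{The critical time.} Let $a=b\leq1/2$, so that $\mathsf X_t=(1+\beta/h)G^2$. Let $h_*\geq-\beta$ be the largest negative zero of $\mathsf X_t$. Since $\mathsf X_t<0$ on $(h_*,0)$ and $\lambda_-\geq0$, we have $h_-\leq h_*$. As $\mathsf X_t$ is strictly monotone on $(h_-,0)$, the edge $\lambda_-$ vanishes exactly when $h_-=h_*$, that is, when $h_*$ is a multiple zero. This happens if and only if $G$ vanishes in $[-\beta,0)$, or equivalently $\tanh(tv)/(2v)=1$ for some $v\in[1/2-b,1/2)$. The left side decreases in $v$ and is less than $1$ at $v=1/2$. The condition is therefore that its value at $v=1/2-b$ be at least $1$, which is $t\geq t_c$.
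\end{proof}

\begin{rem}
For $b=1/2$, we recover the critical time $t=2$ of \cite{DHH}. For $a=b$, the characteristics of the equation satisfied by $\psi$ were integrated in \cite{DHm}. All our results concern the first order in $d$. The fluctuations of the mutual information, and hence the outage probability, are not treated here.
\end{rem}

\end{document}
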